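# Convergent Privacy in General Federated Learning Is Equivalent to Hyperbolicity

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with differential privacy (FL-DP), composition lets the privacy loss of the final model grow like $\sqrt T$ over $T$ rounds. Sun et al. (2026) proposed that, for smooth non-convex objectives, it stays at the one-round order $1/(\sigma\sqrt m)$, where $m$ is the number of clients and $\sigma$ is their noise level. This cannot hold for every such objective. We determine exactly when it holds, uniformly near a given smooth dissipative round map and for large $m$. If the map is hyperbolic on its chain recurrent set, the final model has Gaussian privacy parameter $O(1/(\sigma\sqrt m))$ for exponentially many rounds, up to a stretched-exponentially small error. Saddles, expansion and chaos are all allowed. If it is not hyperbolic, arbitrarily nearby runs attain the composition rate $\sqrt T$. The bound extends to all $T$ exactly when the map also has a single aperiodic attractor. As a consequence, `Noisy-FedProx` with weight decay toward a random point has convergent privacy over exponentially many rounds for every smooth non-convex client population. `Noisy-FedAvg` fails to have it on an open set of populations.

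## 1 Introduction

Federated learning (McMahan et al., 2017) keeps data on the clients, but the trained model can still reveal that data. FL-DP therefore has each client add Gaussian noise to its upload (Wei et al., 2020). One round has Gaussian privacy parameter $\mu_1\asymp 1/(\sigma\sqrt m)$, and composition gives $\mu_1\sqrt T$ for $T$ rounds. If only the final model is released and every round is a $\rho$-contraction, Bok et al. (2024) improve this to

$$\mu_1\sqrt{\frac{\rho+1}{\rho-1}\cdot\frac{\rho^T-1}{\rho^T+1}},\tag{1}$$

which is bounded in $T$.

Sun et al. (2026) ask whether such *convergent privacy* survives non-convexity and local training. Their bounds have the form (1) with a Lipschitz constant $\rho>1$. An upper bound on the Lipschitz constant cannot suffice (Remark 1). Still, their formula suggests something true. It is invariant under $\rho\mapsto1/\rho$ and diverges only at $\rho=1$. So expansion may protect the final model as well as contraction does, and the real obstacle may be directions that do neither.

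We prove this, in a form that is both necessary and sufficient (Table 1). The condition is hyperbolicity, the classical criterion for stability of the recurrent dynamics of a map.

**Table 1.** Worst distinguishing advantage near a given round map. "Convergent" means $O(\mu_1)$ uniformly in $T$ as $m\to\infty$. The conditions are defined in Section 4.1.

| Round map | Worst advantage | Convergent for $T\le e^{cm}$? | Convergent for all $T$? |
|---|---|---|---|
| Hyperbolic, confluent | $O(\mu_1)$ | ✔ | ✔ |
| Hyperbolic, not confluent | $O(\mu_1)$ up to $e^{cm}$; later $\Omega(1)$ for infinitely many $m$ | ✔ | ✘ |
| Not hyperbolic | $\Theta(\mu_1\sqrt T)$ for fixed $T$ | ✘ | ✘ |

The proof replaces shifted interpolation by a shift of the whole trajectory that also looks into the future. It moves the influence of a client forward along contracting directions and backward along expanding ones, so that only boundedly many rounds pay for it. The criterion also separates the two standard methods. Proximal updates are hyperbolic almost surely (Theorem 5), while plain local steps can be robustly non-hyperbolic (Theorem 6).

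## 2 Related Work

**Federated Learning.** `FedProx` (Li et al., 2020) adds a proximal term to the local objective of `FedAvg`. Charles and Rush (2022) show that local steps can make the `FedAvg` update non-conservative and produce periodic behavior. Theorem 6 develops this observation.

**FL-DP.** Privacy amplification by iteration was introduced by Feldman et al. (2018). Convergent bounds under convexity are due to Chourasia et al. (2021), Altschuler and Talwar (2022) and Bok et al. (2024). Time-uniform non-convex bounds are given by Asoodeh and Diaz (2023), Chien and Li (2025) and Bertazzi et al. (2025). In the other direction, Annamalai (2024) and Cebere et al. (2025) show that hiding the iterates need not help for worst-case non-convex losses.

**Hyperbolic Dynamics.** Small random perturbations and linear response of hyperbolic systems are classical (Kifer, 1988; Ruelle, 1997). Those response results concern smooth observables at equilibrium, whereas privacy concerns all measurable tests at all times. Our shift is a form of least-squares shadowing (Wang et al., 2014). Integration by parts along a non-adapted, regularized control is in the spirit of Hairer and Mattingly (2006). Our converse is an elementary relative of the theorems of Franks (1974) and Hayashi (1992). We also need mixing in logarithmic time, which Iyer et al. (2023) prove for a class of piecewise affine maps.

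## 3 Preliminaries

### 3.1 General FL-DP framework

In round $t$, client $i$ applies a local update map $\psi_{i,t}$ to the global model $w_{t-1}\in\mathbb R^d$ and adds $\mathcal N(0,\sigma^2I_d)$. The server averages the uploads. It may also apply weight decay toward a public point $z$ by subtracting $\beta(w_{t-1}-z)$. Thus

$$w_t=\phi_t(w_{t-1})+\tau\xi_t,\qquad \tau=\sigma/\sqrt m,\tag{2}$$

where the $\xi_t$ are independent standard Gaussians and $\phi_t$ is the *round map*. The two standard local updates start from $y_0=w$ and return $y_K$.

**Noisy-FedAvg:** $y_{k+1}=y_k-\eta\nabla f_i(y_k)$.

**Noisy-FedProx:** $y_{k+1}=y_k-\eta\,[\nabla f_i(y_k)+\alpha(y_k-w)]$.

Write $\|v\|_{C^1}=\sup_w\max\{\|v(w)\|,\|Dv(w)\|\}$. If any two local update maps differ by at most $\Gamma$ in this norm, then replacing all the data of one client changes $\phi_t$ by at most $\gamma=\Gamma/m$. The one-round cost is $\mu_1=\gamma/\tau=\Gamma/(\sigma\sqrt m)$.

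### 3.2 DP and $f$-DP

**Definition 1** (Dong et al., 2022). The trade-off function of two laws is
$$T(P;Q)(s)=\inf\{1-\mathbb E_QF:\ 0\le F\le1,\ \mathbb E_PF\le s\}.$$
The Gaussian trade-off function is $T_G(\mu)(s)=\Phi(\Phi^{-1}(1-s)-\mu)$, extended by $0$ for $s\ge1$. Here $\Phi$ is the standard normal CDF.

**Threat model.** The attacker knows $w_0$ and both candidate datasets, and sees only $w_T$.

**Remark 1 (Smoothness alone is not enough).** Take no weight decay. Let one client's loss contain the term $\pm c\,w^{(1)}$, and let all other terms, possibly non-convex, depend only on $w^{(2)}$. If the step sizes are the same in every round, then $w_T^{(1)}$ is Gaussian with variance $T\tau^2$, and its two possible means differ by a multiple of $T$. The exact privacy parameter is therefore proportional to $\sqrt T$. So Theorems 3(a), 3(b) and 4 of Sun et al. (2026) do not hold as stated. Their derivation uses the equality case of Cauchy–Schwarz, which for $\rho>1$ requires an interpolation coefficient outside $[0,1]$.

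## 4 Convergent Privacy

Fix $\beta\in(0,1]$ and $H\ge1$. Call a $C^2$ map $\psi:\mathbb R^d\to\mathbb R^d$ *regular* if, for all $w$,
$$\|\psi(w)\|\le(1-\beta)\|w\|+H,\qquad\|D\psi(w)\|\le H,\qquad\|D^2\psi(w)\|\le H.$$
The first bound holds, for example, with bounded local displacements and weight decay.

**Assumption 1.** The reference map $\phi$ satisfies these bounds with $H/2$ in place of $H$.

One should think of $\phi$ as the round map of the client population. It need not be invertible. Let $\Omega$ be the closed ball of radius $R=(H+2)/\beta$ about $0$. Regular maps send $\Omega$ into the ball of radius $R-2$. Let $\mathcal U_r$ be the convex set of regular maps $\psi$ with $\|\psi-\phi\|\le r$ and $\|D\psi-D\phi\|\le r$ on $\Omega$.

**Definition 2.** Two runs of (2) are *$\gamma$-adjacent in $\mathcal U_r$* if they start at the same $w_0\in\Omega$ and their maps satisfy $\phi_t,\phi_t'\in\mathcal U_r$ and $\|\phi_t-\phi'_t\|_{C^1}\le\gamma$ for all $t$. For fixed $\sigma,\Gamma>0$, let $\mathrm{Adv}_r(m,T)$ be the supremum of the total variation distance $\mathrm{TV}(w_T,w_T')$ over such pairs, with $\tau=\sigma/\sqrt m$ and $\gamma=\Gamma/m$.

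In Theorems 1–3, the positive constants $r,c,C$ and the meaning of "small $\tau$" depend only on $\phi,\beta,H,d$. We write
$$\zeta=\exp\Big(-\frac{c}{\tau\log(1/\tau)}\Big).$$

### 4.1 Hyperbolic Round Maps

A *$\delta$-chain* is a sequence $x_0,\dots,x_n\in\Omega$ with $\|x_t-\phi(x_{t-1})\|\le\delta$. The *chain recurrent set* $\mathcal R$ consists of the points that lie on a closed $\delta$-chain of positive length for every $\delta>0$.

**Definition 3.** The map $\phi$ is *hyperbolic* if no orbit $(x_t)_{t\in\mathbb Z}$ in $\mathcal R$ carries a bounded nonzero solution of the adjoint equation
$$a_t=D\phi(x_t)^\top a_{t+1},\qquad t\in\mathbb Z.$$
It is *confluent* if, for every $\delta>0$, any two points of $\Omega$ can be joined to a common point by $\delta$-chains of equal length.

At a fixed point, the first condition says that the Jacobian has no eigenvalue of modulus one. For diffeomorphisms of closed manifolds, it is equivalent to Axiom A with no cycles (Selgrade, 1975; Franke and Selgrade, 1977), and hence to $C^1$ stability of the non-wandering dynamics (Palis, 1988). We do not use these equivalences. Confluence is the precise meaning of "a single aperiodic attractor".

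### 4.2 Two-Sided Interpolation

We look for a displacement of the path $(w_1,\dots,w_{T-1})$ that absorbs the change $\phi'_t-\phi_t$ while keeping $w_0$ and $w_T$ fixed. Hyperbolicity provides one of size $O(\gamma)$. It absorbs the change exactly, except in the first round, the last round, and the boundedly many rounds spent away from $\mathcal R$. Those rounds cost $O(\gamma/\tau)$. The displacement depends on the future, so it also distorts volume. This costs only $O(\gamma T)$, with no factor $1/\tau$.

**Theorem 1.** *Let $\phi$ be hyperbolic. For small $\tau$, $T\le1/\tau$, and $\gamma$-adjacent runs in $\mathcal U_r$,*
$$\big|\Phi^{-1}(\mathbb EF(w_T))-\Phi^{-1}(\mathbb EF(w'_T))\big|\le C\gamma/\tau$$
*for every measurable $F$ with values in $[\zeta,1-\zeta]$.*

### 4.3 Removing the Middle Rounds

The same displacement shows that the noisy process settles into an attractor and mixes there on the time scale $\log(1/\tau)$. Almost all rounds can therefore be skipped. Let $T_0=\lfloor1/(2\tau)\rfloor$.

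**Theorem 2.** *Let $\phi$ be hyperbolic, $\tau$ small and $2T_0<T\le e^{c/\tau^2}$. There is a measurable map $\pi:\mathbb R^d\to\Omega$, the same for all runs in $\mathcal U_r$ started in $\Omega$, with the following property. If the run is restarted at time $T-T_0$ from $\pi(w_{T_0})$, then the law of its output changes by at most $\zeta$ in total variation. If $\phi$ is also confluent, this holds for all $T>2T_0$.*

### 4.4 Convergent Privacy

**Theorem 3 (Sufficiency).** *Let $\phi$ be hyperbolic. For small $\tau$, all $T\le e^{c/\tau^2}$, and all $\gamma$-adjacent runs in $\mathcal U_r$,*
$$T(w_T;w'_T)(s)\ \ge\ T_G(C\gamma/\tau)(s+\zeta)-\zeta,\qquad 0\le s\le1.\tag{3}$$
*If $\phi$ is also confluent, then (3) holds for every $T$.*

**Theorem 4 (Necessity).** *Fix any $r,\sigma,\Gamma>0$.*

*(a) If $\phi$ is not hyperbolic, there is $c>0$ such that, for every $T$,*
$$\liminf_{m\to\infty}\mathrm{Adv}_r(m,T)/\mu_1\ge c\sqrt T.$$

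*(b) If $\phi$ is not confluent, there are $c,C>0$ such that $\max_{T\le e^{Cm}}\mathrm{Adv}_r(m,T)\ge c$ for infinitely many $m$.*

Since (3) implies $\mathrm{TV}(w_T,w_T')\le C\mu_1+2\zeta$, we obtain the characterization.

**Corollary 1.** *Under Assumption 1:*

- *$\sup_{T\le e^{cm}}\mathrm{Adv}_r(m,T)=O(m^{-1/2})$ for some $r,c>0$ if and only if $\phi$ is hyperbolic.*
- *$\sup_{T}\mathrm{Adv}_r(m,T)=O(m^{-1/2})$ for some $r>0$ if and only if $\phi$ is hyperbolic and confluent.*

**Remark 2 (Scope).** The guarantee covers all initial points in $\Omega$ and all datasets whose round maps lie in $\mathcal U_r$. Theorem 4 shows that some restriction on the datasets is unavoidable. The converse concerns the general framework, with arbitrary smooth local updates, and part (a) uses maps that vary with the round. Theorem 6 gives an example with fixed `FedAvg` losses.

### 4.5 Noisy-FedProx and Noisy-FedAvg

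Let $\mathcal F$ be the class of $C^3$ losses with $\|\nabla f\|\le V$, $\|\nabla^2f\|\le L$ and $\|\nabla^3f\|\le L_3$. Clipping at $V$ is then inactive. Let $f^\alpha(w)=\min_y\{f(y)+\frac\alpha2\|y-w\|^2\}$. In this subsection the server uses weight decay $\beta$ toward $z$.

**Theorem 5.** *Let $\mathcal P$ be any distribution on $\mathcal F$, and let $\alpha>L$ and $0<\eta\le1/(\alpha+L)$. For Lebesgue-almost every $z$ and every $R_0$, there are $K_0,c,C$, independent of $K,T,m,\sigma$, such that the following holds for $K\ge K_0$ and $m\ge C(1+\sigma^2)$.*

*With probability at least $1-Ce^{-cm}$ over $m$ independent clients from $\mathcal P$, `Noisy-FedProx` satisfies (3) with Gaussian parameter $C/(\sigma\sqrt m)$. This holds for all $\|w_0\|\le R_0$, all replacements of one client's loss by a member of $\mathcal F$, and all $T\le e^{cm/\sigma^2}$. It holds for all $T$ if*
$$\Psi(w)=\tfrac1\alpha\,\mathbb E_{f\sim\mathcal P}[f^\alpha(w)-f^\alpha(0)]+\tfrac\beta2\|w-z\|^2$$
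*has only one local minimum.*

**Theorem 6.** *For every $\varepsilon>0$ there are $K$, $\eta$ and sixteen smooth compactly supported losses on $\mathbb R^2$, $L$-smooth with $\eta L\le\varepsilon$, with the following property. Let $z=0$ and split the $m$ clients evenly among these losses. Then there are an initial point, a replacement for one client's loss, and $c>0$ such that `Noisy-FedAvg` satisfies*
$$\liminf_{m\to\infty}\ \sigma\sqrt m\cdot\mathrm{TV}(w_T,w_T')\ge c\sqrt T\qquad\text{for every }T.$$
*The property persists for all small $z$ and all small $C^3$ perturbations of the losses.*

**Remark 3 (Role of the proximal term).** The proximal term makes a round close to a stable gradient step on $\Psi$, and a random tilt then removes all neutral directions. Local `FedAvg` steps can create neutral directions that no small perturbation removes. This gives a precise form to the privacy advantage of `Noisy-FedProx` anticipated by Sun et al. (2026).

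**Theoretical comparisons.** The convergent bounds of order $\mu_1$ cited in Section 2 assume strong convexity or contraction. The cited non-convex bounds are explicit and hold for all datasets. However, they pay for the diameter of the domain or for the whole non-convex part of the update, so their limiting values do not tend to zero with $m$. Theorem 3 obtains the strongly convex rate without contraction, and by Theorem 4 its hypothesis cannot be weakened.

## 5 Conclusion

For smooth dissipative FL-DP with many clients, convergent privacy is equivalent to hyperbolicity of the round map. It lasts forever exactly when the map is also confluent. Our constants depend on the map and the dimension and are not explicit, and active hard clipping is not covered. We leave open the exact privacy level of hyperbolic, non-confluent maps beyond exponential time.

## References

- H. Abels, G. Margulis, G. Soifer. Semigroups containing proximal linear maps. *Israel J. Math.*, 1995.
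- E. Akin. *The General Topology of Dynamical Systems.* AMS, 1993.
- J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. *NeurIPS*, 2022.
- M. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496, 2024.
- S. Asoodeh, M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.
- C. Ballantine. Products of positive definite matrices III. *J. Algebra*, 1968.
- A. Bertazzi, T. Johnston, G. Roberts, A. Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. *ICML*, 2025.
- J. Bochi, C. Bonatti, L. Díaz. Robust criterion for the existence of nonhyperbolic ergodic measures. *Comm. Math. Phys.*, 2016.
- J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. *ICML*, 2024.
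- T. Cebere, A. Bellet, N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. *ICLR*, 2025.
- Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. *ALT*, 2022.
- E. Chien, P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. *ICLR*, 2025.
- R. Chourasia, J. Ye, R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.
- S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.
- J. Franke, J. Selgrade. Hyperbolicity and chain recurrence. *J. Differential Equations*, 1977.
- J. Franks. Time dependent stable diffeomorphisms. *Invent. Math.*, 1974.
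- M. Hairer, J. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.*, 2006.
- S. Hayashi. Diffeomorphisms in $\mathcal F^1(M)$ satisfy Axiom A. *Ergodic Theory Dynam. Systems*, 1992.
- G. Iyer, E. Lu, J. Nolen. Using Bernoulli maps to accelerate mixing of a random walk on the torus. arXiv:2303.03528, 2023.
- Y. Kifer. *Random Perturbations of Dynamical Systems.* Birkhäuser, 1988.
- T. Li et al. Federated optimization in heterogeneous networks. *MLSys*, 2020.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- J. Palis. On the $C^1$ $\Omega$-stability conjecture. *Publ. Math. IHÉS*, 1988.
- D. Ruelle. Differentiation of SRB states. *Comm. Math. Phys.*, 1997.
- J. Selgrade. Isolated invariant sets for flows on vector bundles. *Trans. AMS*, 1975.
- Y. Sun, Q. Zhang, L. Shen, D. Tao. Convergent differential privacy analysis for general federated learning. *ICLR*, 2026. arXiv:2408.15621.
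- Q. Wang, R. Hu, P. Blonigan. Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. *J. Comput. Phys.*, 2014.
- K. Wei et al. Federated learning with differential privacy: algorithms and performance analysis. *IEEE TIFS*, 2020.

## A Preliminary Properties

Constants $c,C$ may change from line to line.

**(P1) Recurrence.** The set $\mathcal R$ is nonempty and compact, and $\phi(\mathcal R)=\mathcal R$. For $x\in\mathcal R$, $k\ge0$ and $\delta>0$, there is a $\delta$-chain of positive length from $\phi^k(x)$ to $x$. These facts are standard (Akin, 1993). Moreover, an open neighborhood of $\mathcal R$ contains all closed $\delta$-chains once $\delta$ is small, since any limit of points on closed $\delta$-chains with $\delta\to0$ is chain recurrent.

**(P2) Shortening.** Every $\delta$-chain of positive length can be replaced by a $2\delta$-chain with the same endpoints and length between $1$ and some $\ell(\delta)$. Indeed, partition $\Omega$ into $\ell(\delta)$ sets of diameter at most $\delta$. From $x_i$, jump to the last point of the chain that lies in the same set as $x_{i+1}$, and repeat.

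**(P3) Confinement.** For a run with regular maps and $w_0\in\Omega$, we have $\|w_t\|\le R-2+\tau\sum_{s\le t}(1-\beta)^{t-s}\|\xi_s\|$ for $t\ge1$. The sum is sub-Gaussian uniformly in $t$. Hence
$$\mathbb P(\|w_t\|>R-2+a)\le2e^{-ca^2/\tau^2}\qquad(a\ge0,\ t\ge1).$$

## B Proof of Main Theorems

**Proof Sketch.** Section B.1 constructs a vector field on the space of paths. Integrating by parts along it gives Theorem 1, and flowing along it gives Theorem 2. Theorem 3 combines the two. The lower bounds use a neutral adjoint solution, or a rescaling of the model that imitates a change of noise level. The map $\phi$ is hyperbolic in B.1–B.4.

### B.1 The Shift Field

**Lemma 1.** *There are $\delta_0\in(0,1]$ and $C$ with the following property. If $x_0,\dots,x_n$ is a $\delta_0$-chain within distance $\delta_0$ of $\mathcal R$ and $\|A_t-D\phi(x_t)\|\le\delta_0$, then all vectors $a_0,\dots,a_n$ satisfy*
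$$\sum_t\|a_t\|^2\le C\Big(\|a_0\|^2+\|a_n\|^2+\sum_{t<n}\|a_t-A_t^\top a_{t+1}\|^2\Big).$$

*Proof.* We first claim that, for some $\delta_0$ and $C_0$,
$$\max_t\|a_t\|\le C_0\max\Big\{\|a_0\|,\ \|a_n\|,\ \max_{t<n}\|a_t-A_t^\top a_{t+1}\|\Big\}.\tag{4}$$
Otherwise there are examples with $\delta_0\to0$ and $\max_t\|a_t\|=1$ in which the maximum on the right tends to $0$. Shift time so that $\|a_t\|=1$ at $t=0$, and take a diagonal subsequence. The limit is an orbit in $\mathcal R$, indexed by an interval of $\mathbb Z$, with a bounded nonzero adjoint solution that vanishes at every finite endpoint. Extend the orbit to $\mathbb Z$ by (P1), and extend the solution by zero. This contradicts hyperbolicity.

Now fix $s$ and apply (4) to $\tilde a_t=e^{-\kappa|t-s|}a_t$. Its residuals differ from the weighted residuals of $a$ by at most $(e^\kappa-1)(H+1)\max_t\|\tilde a_t\|$. For small $\kappa$, this term is absorbed into the left side. Hence $\|a_s\|\le2C_0\max_te^{-\kappa|t-s|}b_t$, where $b_t$ is the largest residual or boundary term at index $t$. Square, bound the maximum by a sum, and sum over $s$. ∎

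Put $U_j=\{x:\operatorname{dist}(x,\mathcal R)<j\delta_0/4\}$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is $0$ on $U_3$ and $1$ outside $U_4$.

Fix $w_0\in\Omega$ and maps $\phi_t\in\mathcal U_{\delta_0}$. For a path $w=(w_1,\dots,w_n)$, set
$$e_t(w)=w_t-\phi_t(w_{t-1}),\qquad A_t=D\phi_{t+1}(w_t).$$
The path has density $p(w)\propto\exp(-\|e(w)\|^2/2\tau^2)$. The derivative of $e$ is the operator $(Bu)_t=u_t-A_{t-1}u_{t-1}$, where $u_0=0$.

Let $\chi_1=\chi_n=1$ and $\chi_t=\chi(w_{t-1})$ for $1<t<n$. Define a symmetric block tridiagonal matrix $M(w)$ by
$$y^\top My=\sum_{t<n}\|y_t-A_t^\top y_{t+1}\|^2+\sum_t\chi_t\|y_t\|^2.$$

**Lemma 2.** *Let $k_t=k_t(w_{t-1})$ satisfy $\|k_t\|_{C^1}\le\gamma_t$. The fields*
$$y=M^{-1}k,\qquad u_t=y_t-A_t^\top y_{t+1}\ \ (t<n),\qquad u_n=0$$
*are defined and $C^1$ near every path that is a $\delta_0$-chain. On such paths, for constants $C$ and $\kappa>0$,*
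$$(Bu)_t=k_t-\chi_ty_t,\qquad\|y_t\|+\|u_t\|\le C\sum_se^{-\kappa|t-s|}\gamma_s,\qquad|\operatorname{div}u|\le C\sum_s\gamma_s.\tag{5}$$
*The* free field, *which has $u_n=y_n$ instead, satisfies the same relations except that $(Bu)_n=k_n$.*

*Proof.* Let $s<s'$ be consecutive indices at which $\chi_t=1$. Then $w_s,\dots,w_{s'-2}\in U_4$. The vectors $y_{s'-1}$ and $y_{s'-2}$ are controlled by $y_{s'}$ and two residuals. Lemma 1 controls $y_s,\dots,y_{s'-2}$ when this range is nonempty. Summing over these stretches gives $M\succeq cI$. Clearly $M\preceq CI$.

In the series $M^{-1}=C^{-1}\sum_j(I-M/C)^j$, the $(t,s)$ block of the $j$-th term vanishes for $j<|t-s|$. Thus $\|(M^{-1})_{ts}\|\le Ce^{-\kappa|t-s|}$, as in Demko et al. (1984). This proves the second relation in (5). The first is the equation $My=k$.

Let $\partial$ denote differentiation in one coordinate of $w_t$. Then $\partial y=M^{-1}(\partial k-(\partial M)y)$. Both $\partial k$ and $\partial M$ are supported on the indices $t,t+1$, and $\|\partial M\|\le C$. Hence $\|\partial y\|+\|\partial u_t\|\le C\sum_se^{-\kappa|t-s|}\gamma_s$. Summing over $t$ and the $d$ coordinates bounds the divergence. ∎

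**Choice of $r$.** Choose $\delta<\delta_0/4$ so small that:

- all closed $\delta$-chains lie in $U_1$;
- (5) gives $\|u_t\|<\delta_0/4$ whenever all $\gamma_s\le\delta$.

Put $r=\delta/(H+5)$. Partition $\Omega$ into $N$ Borel cells of positive volume and diameter at most $r$. Draw an edge $Q\to Q'$ if $\operatorname{dist}(\phi(Q),Q')\le2r$. For every edge,
$$\|x'-\psi(x)\|\le(H+4)r=\delta-r\qquad(x\in Q,\ x'\in Q',\ \psi\in\mathcal U_r).\tag{6}$$
So every cell on a cycle of this graph is contained in $U_1$.

Call a path *calm* if $\|\tau\xi_t\|\le r$ at every step. One step violates this with probability at most $e^{-c/\tau^2}$. A calm run in $\mathcal U_r$ stays in $\Omega$ and follows the edges of the graph. It is therefore outside $U_1$ at most $N$ times.

### B.2 Proof of Theorem 1

Let $v_t=\phi_t'-\phi_t$. For $\theta\in[0,1]$, let $q(\theta)=\mathbb EF(w_T)$ for the run with maps $\phi_t+\theta v_t\in\mathcal U_r$. Differentiating the path density gives
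$$q'(\theta)=\tau^{-2}\,\mathbb E\big[F(w_T)\langle e,v\rangle\big],\qquad v=(v_t(w_{t-1}))_t.\tag{7}$$

Apply Lemma 2 to this run with $n=T$ and $k=v$. Let $g=\prod_tg_0(e_t)$, where $g_0$ is smooth with values in $[0,1]$, equals $1$ on the ball of radius $r/2$, and vanishes outside the ball of radius $r$. Decompose
$$v=gBu+g\chi y+(1-g)v.$$
We have $\tau^{-2}\langle e,Bu\rangle=-u\cdot\nabla\log p$. Since $u_T=0$, we can integrate by parts in $w_1,\dots,w_{T-1}$ without differentiating $F$. This gives
$$q'(\theta)=\mathbb E\Big[F(w_T)\Big(\operatorname{div}(gu)+\frac g\tau\langle\xi,\chi y\rangle+\frac{1-g}\tau\langle\xi,v\rangle\Big)\Big].$$

We bound the three terms.

1. By (5), $|\operatorname{div}(gu)|\le C\gamma T\le C\gamma/\tau$.
2. Where $g>0$, at most $N+2$ of the $\chi_t$ are nonzero. Extend the noise sequence beyond $T$ and set $\chi_t=1$ there. Let $t_1<t_2<\cdots$ be the times with $\chi_t>0$. Since $\chi_t$ is determined before $\xi_t$ is drawn, the $\xi_{t_j}$ are independent standard Gaussians. So $g|\langle\xi,\chi y\rangle|\le C\gamma Z$, where $Z=\sum_{j\le N+2}\|\xi_{t_j}\|$ satisfies $\mathbb Ee^{Z^2/C}\le2$. Jensen's inequality under the measure $F\,d\mathbb P/q$ gives $\mathbb E[FZ]\le Cq\sqrt{\log(2/q)}$.
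3. By Cauchy–Schwarz, $\mathbb E[(1-g)|\langle\xi,v\rangle|]\le\gamma\sqrt T\,\mathbb P(g<1)^{1/2}\le\gamma\zeta\le\gamma q$.

Thus $|q'|\le C(\gamma/\tau)\,q\sqrt{\log(2/q)}$. The same argument applies to $1-F$, so $q$ may be replaced on the right by $\bar q=\min\{q,1-q\}$. The standard estimate $\Phi'(\Phi^{-1}(q))\ge c\,\bar q\sqrt{\log(2/\bar q)}$ now gives $|\frac d{d\theta}\Phi^{-1}(q)|\le C\gamma/\tau$. Integrate over $\theta$. ∎

### B.3 Proof of Theorem 2

Let $h=\lceil C\log(1/\tau)\rceil$ with $C$ large. The next lemma shows that a run can imitate kicks much larger than its noise.

**Lemma 3.** *Let $k_1,\dots,k_n$ be fixed vectors of norm at most $\delta$, at most $\ell$ of them nonzero, with $k_t=0$ for $t\le h$. Let $\mathbb P^k$ be the law of the kicked run $w_t=\phi_t(w_{t-1})+k_t+\tau\xi_t$. Let $\mathcal G$ be the event that it is calm and $w_0,\dots,w_{n-1}\in U_2$. Then, for a constant $c_\ell>0$:*

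*(a) If also $k_t=0$ for $t>n-h$, then $\mathbb P(w_n\in E)\ge c_\ell\,\mathbb P^k(\mathcal G,\ w_n\in E)$ for every Borel set $E$.*

*(b) $\mathbb P(w_n\notin U_1)\ge c_\ell\,\mathbb P^k(\mathcal G,\ w_n\notin U_2)$.*

*Proof.* Use the field of Lemma 2 in (a) and the free field in (b). Start from a path in $\mathcal G$ and solve $dw/ds=-u(w)$ for $0\le s\le1$.

As long as the path is a $\delta_0$-chain, each of its points moves by less than $\delta_0/4$. So $w_t\in U_3$ for $t<n$, and $\chi_t=0$ for $1<t<n$. By (5),
$$e(w(s))=\tau\xi+(1-s)k+\epsilon(s).$$
Here $\epsilon$ is supported at $t=1,n$ in (a) and at $t=1$ in (b), and $\|\epsilon_t\|\le Ce^{-\kappa h}\le\tau^2$. The path therefore remains a $4\delta$-chain. Since $4\delta<\delta_0$, the flow exists up to $s=1$.

The time-one map $\Theta$ is injective. By Liouville's formula and (5), its Jacobian is at least $e^{-C\ell}$. Also, $p(\Theta w)$ is at least $e^{-3}$ times the density of $\mathbb P^k$ at $w$, because the two noise vectors differ only by $\epsilon(1)$. Changing variables gives $\mathbb P(\Theta(S))\ge c_\ell\mathbb P^k(S)$ for Borel $S\subset\mathcal G$. In (a), $\Theta$ fixes $w_n$. In (b), it moves $w_n$ by less than $\delta_0/4$. ∎

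Call a cell *terminal* if its strongly connected component has no outgoing edge. Terminal cells lie on cycles, hence in $U_1$. Call the cyclic classes of the terminal components *phases*. Each edge out of a phase $J$ leads to the next phase $J+1$, and $J\mapsto J+1$ permutes the phases.

Fix $\ell\ge N$ so large that every cell of each phase $J$ is joined to every cell of $J+\ell$ by a walk of length $\ell$.

Consider a window of $n=2h+\ell$ rounds. At times $h+1,\dots,h+\ell$, apply independent kicks that are uniform in the ball of radius $\delta$. By (6), a kicked step restricted to calm noise has density at least $c$ on every successor cell. The kicked run can thus follow any prescribed walk of length $\ell$ with probability at least $c$. Lemma 3 applies to these random kicks by averaging.

**Step 1: capture.** From any start in $\Omega$, with probability at least $c$, the kicked run is calm and is in terminal cells from time $h+\ell$ on. On this event, one of $\ell+2$ alternatives occurs:

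- It stays in $U_2$ throughout. Then Lemma 3(a) applies.
- It is outside $U_2$ at some time $s\le h$. Up to then it coincides with the unkicked run.
- It first leaves $U_2$ at a given time $s\in(h,h+\ell]$. Then Lemma 3(b) applies with horizon $s$.

One alternative has probability at least $c/(\ell+2)$. Hence, with probability at least $c'>0$, the unkicked run either visits the complement of $U_1$ during the window or ends in a terminal cell. Call such a window a success.

A calm run is outside $U_1$ at most $N$ times, and each time belongs to at most two windows. So it is in a terminal cell after $2N+1$ successes. By the Markov property and a binomial tail bound,
$$\mathbb P(w_{T_0}\text{ is not in a terminal cell})\le Ce^{-cT_0/h}+T_0e^{-c/\tau^2}.\tag{8}$$

**Step 2: mixing within a phase.** Let the window start at a point $x$ of phase $J$, and fix a cell $Q$ of phase $J+h+\ell$. Steer the kicked run along a walk to $Q$. Restricted to these calm paths, $w_{h+\ell}$ has density at least $c$ on $Q$.

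Let $\nu$ be the law of $w_n$, restricted to calm paths, for a run started uniformly on $Q$ at time $h+\ell$. It has mass at least $1/2$ and does not depend on $x$. All these paths stay in terminal cells, so Lemma 3(a) gives $\mathbb P_x(w_n\in\cdot)\ge c\nu$.

Two copies of the run that start in the same phase can therefore be coupled to meet within one window with probability at least $c$. They remain in a common phase while both are calm. After $T_0$ rounds, their laws differ by at most $Ce^{-cT_0/h}+2T_0e^{-c/\tau^2}$.

**Step 3: restarting.** Choose one representative point in each phase. If $w$ is in phase $J$, let $\pi(w)$ be the representative of $J+(T-2T_0)$. Otherwise let $\pi(w)$ be a fixed representative.

The points $w_{T-T_0}$ and $\pi(w_{T_0})$ are in the same phase, except on the event in (8) or an event of probability at most $Te^{-c/\tau^2}$. Step 2 then proves the first assertion, after decreasing $c$.

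If $\phi$ is confluent, there is only one phase. Indeed, $2r$-chains follow the graph, and walks from different phases never meet. By (P3), $w_{T-2T_0}\in\Omega$ except with probability $2e^{-c/\tau^2}$, for every $T$. Apply Steps 1 and 2 from that time. ∎

### B.4 Proof of Theorem 3

Let $G_\mu(q)=\Phi(\Phi^{-1}(q)+\mu)$. This function is increasing and concave, and $G_\mu\circ G_\mu=G_{2\mu}$. Take $\mu=C\gamma/\tau$ from Theorem 1. Given a test $0\le F\le1$, put $\hat F=\zeta+(1-2\zeta)F$, which is within $\zeta$ of $F$.

For $T\le2T_0$, apply Theorem 1 to $\hat F$. For larger $T$, let $S(x)$ and $S'(x)$ be the expectations of $\hat F$ after the last $T_0$ rounds of the two runs, started at $x\in\Omega$. They take values in $[\zeta,1-\zeta]$, and Theorem 1 gives $S'\le G_\mu(S)$. By Jensen's inequality and Theorem 1 for the test $S\circ\pi$,
$$\mathbb ES'(\pi(w'_{T_0}))\le G_\mu\big(\mathbb ES(\pi(w'_{T_0}))\big)\le G_{2\mu}\big(\mathbb ES(\pi(w_{T_0}))\big).$$
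Theorem 2 now gives $\mathbb EF(w'_T)\le G_{2\mu}(\min\{1,\mathbb EF(w_T)+2\zeta\})+2\zeta$. This is (3), after adjusting the constants. ∎

### B.5 Proof of Theorem 4

**Lemma 4.** *Let $x_t=\phi_t(x_{t-1})$ and $a_t=D\phi_{t+1}(x_t)^\top a_{t+1}$, with $a_T\ne0$. Let $\phi_t'=\phi_t+\gamma v_t$ with $v_t$ bounded and continuous, and start both runs at $x_0$. As $\tau\to0$ and $\gamma/\tau\to0$,*
$$\liminf\frac\tau\gamma\,\mathrm{TV}(w_T,w_T')\ge\frac{\sum_{t=1}^T\langle a_t,v_t(x_{t-1})\rangle}{\sqrt{2\pi\sum_{t=1}^T\|a_t\|^2}}.$$

*Proof.* Use (7) with the test $F=\mathbf 1\{\langle a_T,w_T-x_T\rangle>0\}$ and the perturbation $\gamma v_t$. For fixed $\theta$ and $\xi$, the vector $(w_t-x_t)/\tau$ converges to the solution of $z_t=D\phi_t(x_{t-1})z_{t-1}+\xi_t$ with $z_0=0$. The adjoint equation gives $\langle a_T,z_T\rangle=\langle a,\xi\rangle$. By dominated convergence, $(\tau/\gamma)(q(1)-q(0))$ tends to
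$$\mathbb E\Big[\mathbf 1\{\langle a,\xi\rangle>0\}\sum_t\langle v_t(x_{t-1}),\xi_t\rangle\Big],$$
which equals the stated ratio. ∎

For $\phi_t(w)=\rho w$ in dimension one and $v_t=1$, the ratio is $(2\pi)^{-1/2}$ times the square root in (1).

An *$\varepsilon$-cycle* is a closed $\varepsilon$-chain $x_0,\dots,x_p=x_0$ together with matrices satisfying $\|A_t-D\phi(x_t)\|\le\varepsilon$. It is *neutral* if $A_{p-1}\cdots A_0$ has an eigenvalue of modulus one.

**Lemma 5.** *If $\phi$ is not hyperbolic, it has a neutral $\varepsilon$-cycle for every $\varepsilon\in(0,1)$.*

*Proof.* Constants here may depend on $\varepsilon$ but not on $n$.

Take an orbit $(x_t)$ in $\mathcal R$ with a bounded adjoint solution, normalized so that $\|a_0\|=1$. Replace $a_t$ by $e^{-2\kappa|t|}a_t$. For small $\kappa>0$ we obtain
$$a_t=G_ta_{t+1},\qquad\|G_t-D\phi(x_t)^\top\|\le\varepsilon/4,\qquad\|a_{\pm n}\|\le Ce^{-2\kappa n}.$$

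By (P1) and (P2), any orbit segment can be closed by an $\varepsilon$-chain of uniformly bounded length. Along that chain, perturb the Jacobians by at most $\varepsilon/2$ so that all their singular values are at least $\varepsilon/2$. Then vary one of them by a further $\varepsilon/2$. The product $S$ of their transposes can thus be chosen freely in a ball $\mathcal B$ of matrices, with radius at least $c$ and center of norm at most $C$.

We use the following fact.

$(*)$ Suppose each of at most two polynomials in $S$, of degree at most $d$, has modulus at least $1$ somewhere on $\{\|S\|\le1\}$. Then they all have modulus at least $c$ at a common point of $\mathcal B$.

This follows by normalizing and using compactness, since a product of nonzero polynomials cannot vanish on a ball.

Let $X=G_{-n}\cdots G_{-1}$ and $Y=G_0\cdots G_{n-1}$, so that $Xa_0=a_{-n}$ and $Ya_n=a_0$. Let $i_X$ count the singular values of $X$ that are at least $e^{-\kappa n}$. Let $i_Y$ count those of $Y$ that exceed $e^{\kappa n}$. Take $n$ large.

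*Case 1: $i_X\ge i_Y$.* Let $E_X$ be spanned by the top $i_Y$ left singular vectors of $X$. Let $E_Y$ be spanned by the bottom $d-i_Y$ right singular vectors of $Y$. Apply $(*)$ to the determinant whose columns are $S$ times the first family, followed by the second family. For the resulting $S$ we can write
$$a_n-Sa_{-n}=Sb+b',\qquad b\in E_X,\quad b'\in E_Y,\quad\|b\|+\|b'\|\le Ce^{-2\kappa n}.$$
Then $b=Xb''$ with $\|b''\|\le Ce^{-\kappa n}$, and $\|Yb'\|\le Ce^{-\kappa n}$. Moreover,
$$YSX(a_0+b'')=a_0-Yb'.$$
Multiplying $G_0$ on the left by a suitable matrix $I+O(e^{-\kappa n})$ makes $a_0+b''$ a fixed vector of the cycle.

*Case 2: $i_X<i_Y$.* Let $k=i_X+1$ and write $s_k$ for the $k$-th largest singular value. Then $s_k(X)<1<s_k(Y)$. Slide a window of length $n$ from $X$ to $Y$. For some $j$, with $Z=G_{j+1}\cdots G_{j+n-1}$, we have
$$s_k(G_jZ)<1\le s_k(ZG_{j+n}).$$
In particular $s_k(Z)\ge c$. Move $G_j$ continuously, by at most $\varepsilon/2$, toward a matrix whose singular values are all at least $\varepsilon/2$. At some point the product $W=G_jZ$ satisfies $c\le s_k(W)\le1$.

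We convert this singular value into an eigenvalue, using an idea of Abels et al. (1995). For $i=k-1,k$, consider the polynomial $\operatorname{tr}\Lambda^i(WS)/\|\Lambda^iW\|$, where $\Lambda^i$ is the exterior power. If $W=O_1\Sigma O_2^\top$ is a singular value decomposition, this polynomial equals $1$ at $S=O_2\operatorname{diag}(I_i,0)O_1^\top$.

By $(*)$, for some $S\in\mathcal B$ the spectral radius of $\Lambda^i(WS)$ lies between $c\|\Lambda^iW\|$ and $C\|\Lambda^iW\|$ for both values of $i$. Taking the ratio, the $k$-th largest eigenvalue modulus $\lambda$ of $WS$ lies in $[c,C]$. Multiplying each of the $n$ window matrices by $\lambda^{-1/n}=1+o(1)$ makes the cycle neutral. ∎

**Proof of (a).** Extend a neutral $\varepsilon$-cycle periodically. With a fixed smooth bump function $\vartheta$ equal to $1$ near $0$, define
$$\phi_{t+1}(w)=\phi(w)+\vartheta(w-x_t)\big[x_{t+1}-\phi(x_t)+(A_t-D\phi(x_t))(w-x_t)\big].$$
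These maps have $(x_t)$ as an orbit, with Jacobians $A_t$.

On some real invariant line or plane, the transposed product around the cycle is conjugate to an isometry. So there is an adjoint solution that is bounded above and away from zero at multiples of the period. By the adjoint equation, $c\le\|a_t\|\le C$ for all $t$.

Set $\phi'_t=\phi_t+\gamma a_t/\|a_t\|$. For small $\varepsilon$ and large $m$, both sequences lie in $\mathcal U_r$. Lemma 4 gives the bound $c\sqrt T$. ∎

**Proof of (b).** Constants here may depend on $\sigma$. Let $\Omega'$ be the ball of radius $R-1$, and run the map $\phi$ with noise $\tau_m=\sigma/\sqrt m$. Let $t_m$ be the first time at which the laws from any two starts in $\Omega'$ are within $1/2$ in total variation. We claim that, for large $m$,
$$e^{cm}\le t_m\le e^{Cm}.\tag{9}$$

For the lower bound, take $\delta\le1$ and points $x,y$ that violate confluence. The runs from $\phi(x),\phi(y)\in\Omega'$ are $\delta$-chains up to time $t$, except with probability $2te^{-cm}$. The possible endpoints of these chains form disjoint sets.

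For the upper bound, one step from $\Omega'$ has density at least $e^{-Cm}$ on the unit ball. By (P3), two runs can be coupled so that their probability $q_t$ of not having met satisfies $q_{t+1}\le q_t-e^{-Cm}(q_t-o(1))$, uniformly in $t$. This proves (9).

Fix an integer $k>(\log4)/c$. By the lower bound in (9), $t_{m+k}>4t_m$ for infinitely many $m$. For such $m$, put $T=3t_m+1$. Then:

- At noise $\tau_m$, the time-$T$ laws from any two starts in $\Omega$ are within $1/8+o(1)$. This follows from (P3) and three successive couplings.
- At noise $\tau_{m+k}$, some $x,y\in\Omega'$ give time-$T$ laws more than $1/2$ apart.

Multiply the latter runs by $s=\sqrt{1+k/m}$. They become runs of $\phi^{(s)}(w)=s\phi(w/s)$ with noise $\tau_m$, started at $sx,sy\in\Omega$. By the triangle inequality, from one of these starts the outputs of $\phi$ and $\phi^{(s)}$ are at least $1/6$ apart.

Let $\tilde\phi=\phi+\vartheta\cdot(\phi^{(s)}-\phi)$, where now $0\le\vartheta\le1$ is a bump function equal to $1$ on a large fixed ball. By (P3) and $T\le e^{Cm}$, replacing $\phi^{(s)}$ by $\tilde\phi$ changes the output law by $o(1)$. For large $m$ we have $\tilde\phi\in\mathcal U_r$ and $\|\tilde\phi-\phi\|_{C^1}\le C'/m$.

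Divide the segment from $\phi$ to $\tilde\phi$ into $k'=\lceil C'/\Gamma\rceil$ equal parts. Consecutive maps give $\gamma$-adjacent runs, and one such pair has advantage at least $1/(7k')$. ∎

### B.6 Proof of Theorem 5

**Local updates.** Put $q=1-\eta(\alpha-L)<1$ and $\rho=\alpha/(\alpha-L)$. A local step is a $q$-contraction in $y$. Its fixed point is $y_*(w)=w-\nabla f^\alpha(w)/\alpha$, with Jacobian $Dy_*=\alpha(\alpha I+\nabla^2f(y_*))^{-1}$. Differentiating the recursion in $w$ and using induction gives
$$\|y_k-w\|\le V/\alpha,\qquad\|Dy_k\|\le\rho,\qquad\|D^2y_k\|\le L_3\rho^2/(\alpha-L).$$
The same bounds hold for $y_*$. In addition,
$$\|y_k-y_*\|\le q^kV/\alpha,\qquad\|Dy_{k+1}-Dy_*\|\le q\|Dy_k-Dy_*\|+\eta L_3\rho\|y_k-y_*\|.$$
So $y_K\to y_*$ in $C^1$, uniformly over $\mathcal F$. We may take $\Gamma=2\max\{V/\alpha,\rho\}$ for every $K$.

Use the reference map
$$\phi(w)=\mathbb Ey_*(w)-\beta(w-z)=w-\nabla\Psi(w).$$
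Choose $H$ so large that Assumption 1 holds, all round maps are regular, and $R\ge R_0$.

**Hyperbolicity.** The critical points of $\Psi$ are the preimages of $z$ under $w\mapsto w+(w-\mathbb Ey_*(w))/\beta$. The derivative of this map is $\nabla^2\Psi/\beta$. By Sard's theorem, for almost every $z$ all critical points are nondegenerate. They are fixed points of $\phi$, so they lie in $\Omega$ and are finite in number.

Since $Dy_*\succeq\frac12I$, we have $\nabla^2\Psi\preceq\frac32I$. Therefore
$$\Psi(\phi(w))\le\Psi(w)-\tfrac14\|\nabla\Psi(w)\|^2.\tag{10}$$

Suppose $x\in\Omega$ is not critical. Choose a non-critical value $l$ with $\Psi(\phi(x))<l<\Psi(x)$. By (10), $\phi$ maps the compact set $\Omega\cap\{\Psi\le l\}$ into $\{\Psi<l\}$. For small $\delta$, a $\delta$-chain from $x$ enters this set and never leaves it. Hence $x\notin\mathcal R$.

So $\mathcal R$ consists of the critical points. At each of them, $D\phi=I-\nabla^2\Psi$ is symmetric, with eigenvalues at least $-1/2$ and different from $1$. Thus $\phi$ is hyperbolic.

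**Sampled clients.** Let $r$ be given by Theorem 3. For $K\ge K_0$, replacing $y_K$ by $y_*$ changes the round map by at most $r/3$ in $C^1$. The maps $y_*$ and $Dy_*$ are uniformly bounded and Lipschitz on $\Omega$. By Hoeffding's inequality on a finite net, their empirical means are within $r/3$ of their expectations on $\Omega$, except with probability $Ce^{-cm}$. Replacing one client adds at most $\Gamma/m\le r/3$. Both runs are then in $\mathcal U_r$, and Theorem 3 applies.

**One local minimum.** By (10), a $\delta$-chain from any point can reach a critical point of no greater value. If that point is not a local minimum, a small jump strictly lowers $\Psi$. There are finitely many critical values, so the chain can reach the unique local minimum and wait there. Hence $\phi$ is confluent. ∎

### B.7 Proof of Theorem 6

We take $\eta=1$.

**Step 1: local steps realize any smooth planar map $\psi$ on a disc.** Let $\mathbf e_1,\mathbf e_2$ be the standard basis. For $j=1,2$, choose a smooth compactly supported function whose first partial derivative is $\psi_j$ on the disc. Multiply it by a small $\varepsilon'$ to get $h_j$ with $\|\nabla^2h_j\|\le\varepsilon/3$. With $M_j=\mathbf e_j\mathbf e_1^\top/\varepsilon'$,
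$$\psi(w)=\sum_{j=1,2}\big[M_jw-M_j(w-\nabla h_j(w))\big].$$
Write $\pm M_j=(\pm M_j+sI)+(-sI)$ with $s$ large. This expresses $\psi$ as an average of eight maps $w\mapsto A(w-\nabla h(w))$, with $\det A>0$ and $h\in\{0,h_1,h_2\}$.

Every real matrix of positive determinant is a product of symmetric positive definite matrices (Ballantine, 1968). By taking roots, we can make the factors arbitrarily close to $I$. Each of the eight maps is therefore a composition of maps $\mathrm{id}-\nabla g_k$, $0\le k<K$, where $g_0=h$ and the other $g_k$ are small quadratics. Padding with zeros gives a common $K$. Cut the quadratics off outside a ball that contains all intermediate images in its interior, keeping $\|\nabla^2g_k\|\le\varepsilon/3$.

Take a vector $b$ so long that the functions $g_k(\cdot-kb)$ have disjoint supports. With a bump function $\vartheta$ equal to $1$ near $0$ and a sufficiently large $R'$, define
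$$f(w)=\sum_kg_k(w-kb)-\langle b,w\rangle\,\vartheta(w/R').$$
Then $\|\nabla^2f\|\le2\varepsilon/3$. The $k$-th local step sends $x+kb$ to $x-\nabla g_k(x)+(k+1)b$. So $K$ steps return $A(w-\nabla h(w))+Kb$. Pairing each loss with the one built from $-b$ gives sixteen losses whose average update is $\psi$.

For the replaced client, add to $g_{K-1}$ a cut-off linear function with gradient $-\gamma_0\mathbf e_2$, where $\gamma_0>0$ is small. This shifts its output on the disc by exactly $\gamma_0\mathbf e_2$. The same remains true after small perturbations of the losses.

**Step 2: a robustly neutral map.** The construction is a simple version of the flip-flop of Bochi et al. (2016). Choose $\psi$ so that $\phi(w)=\psi(w)-\beta w$ acts on three strips as
$$\phi(x,y)=\big(10(x-2j/3),\ L_j(y)\big),\qquad|x-2j/3|\le\tfrac15,\quad|y|\le2,\quad j\in\{-1,0,1\}.$$
Here $L_0(y)=y/2$ and $L_{\pm1}(y)=3y/2\mp3/4$. Small changes of $z$ and of the losses perturb $\phi$ slightly in $C^2$. From now on, $\phi$ denotes any such perturbation.

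Call a curve *flat* if it is a graph over $[-1,1]$ with $|y|\le1$ and slope at most $0.01$ in absolute value. A flat curve lies in $\{y\ge-0.02\}$ or in $\{y\le0.02\}$. It therefore has two sub-arcs that $\phi$ maps onto flat curves: a contracting one in strip $0$, and an expanding one in strip $1$ or $-1$.

Start from the segment $[-1,1]\times\{0\}$ and choose one of the two options at each step. This defines nested compact arcs $I_t$ such that $\phi^t(I_t)$ is flat. For a point of $I_t$, let $\nu_s$ be the slope of the $s$-th curve at its $s$-th iterate. Direct calculation gives
$$D\phi^\top(-\nu_{s+1},1)=\lambda_s(-\nu_s,1),\qquad\lambda_s=\partial_y\phi^{(2)}-\nu_{s+1}\partial_y\phi^{(1)},$$
with derivatives taken at that iterate. We have $\lambda_s\in[0.4,0.6]$ at contracting steps and $\lambda_s\in[1.4,1.6]$ at expanding steps. Thus $a_t=b_t(-\nu_t,1)$, with $b_t=\prod_{s<t}\lambda_s^{-1}$, solves the adjoint equation.

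For two points of $I_t$, the $s$-th iterates are at distance $d_s\le3\cdot9^{s-t}$. Their slopes satisfy $|\Delta\nu_{s+1}|\le\frac12|\Delta\nu_s|+Cd_s$, with $\Delta\nu_0=0$. Summing shows that $\log b_t$ varies over $I_t$ by at most a constant $C_1$ independent of $t$.

Now fix the choices. At step $t$, expand if $b_t\ge1$ at the midpoint of $I_t$, and contract otherwise. Let $w_0\in\bigcap_tI_t$. Along its orbit, $\log b_t$ decreases whenever it exceeds $C_1$ and increases whenever it is below $-C_1$. Each step changes it by at most $1$, so $|\log b_t|\le C_1+1$ for all $t$.

Finally, apply Lemma 4 with $\gamma=\gamma_0/m$. Along the orbit $v_t=\mathbf e_2$, so $\langle a_t,v_t\rangle=b_t\ge c$, while $\|a_t\|\le C$. This gives the lower bound $c\sqrt T$. ∎
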